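\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\intercal}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Few-Body Inverse Optimality of Cooperative Control and Kazhdan's Property (T)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse optimal control explains a networked dynamical system (NDS) by a quadratic cost, but the usual constructions make this cost nonnegative only as a whole.
This paper asks when it can be a sum of nonnegative terms that each involve a bounded number of nodes, however large the network is.
We consider identical controllable linear nodes on graph families with bounded degrees and weights, where the nodes pay comparable prices for their own inputs.
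For the standard consensus protocol with a nondegenerate gain, we determine exactly when such a cost exists after arbitrarily small perturbations of the model: the weights must be reversible, and Kalman's inequality must hold at the Kazhdan gap of the family.
Hence nodes that are not Lyapunov stable, such as double integrators, admit such a protocol on an unweighted undirected family if and only if the family has geometric property (T).
On vertex-transitive families, no perturbation is needed if the Kazhdan gap exceeds the nodes' shortage of passivity $\gamma_*$.
Ordinary expansion does not suffice.
On random regular graphs with $N$ nodes, if $\gamma_*$ is positive and below the limiting spectral gap, terms coupling $N^{\Theta(\gamma_*)}$ nodes are necessary and sufficient.
For nodes with an unstable mode and no imaginary mode, a polynomial lower bound holds on these graphs for every static linear relative feedback of bounded range and gain that achieves synchronization.
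\end{abstract}

\section{Introduction}
Vehicle formations, power grids and biological populations are commonly modeled as networked dynamical systems (NDSs), in which identical nodes reach agreement by reacting to their neighbors \cite{fax}.
An observer who has identified the nodal dynamics, the topology and the feedback gain knows how the nodes behave.
To learn what they are trying to achieve, the observer looks for an objective that this behavior minimizes.

\subsection{Motivations}
Li, He and Dimarogonas \cite{source} develop such a procedure for the protocol $u=-(L\otimes K)x$, where $L$ is a graph Laplacian.
They estimate the model from one trajectory and then fit a linear quadratic (LQ) cost in order to interpret the cooperation.
Their cost matrix is a global object with zero block row sums, and they find that it is far from unique.

This raises the question of whether any of the solutions is a cooperative objective in the usual sense.
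Designers build costs from penalties on small groups, such as the disagreement of two nodes or the deviation of a node from the mean of its neighbors.
Each penalty is nonnegative, and the groups do not grow with the network.
We call such costs \emph{few-body}.
Sparsity of the cost matrix does not ensure this property.
For example, $L^2-\gamma L$ couples only nodes within two hops, and it is positive semidefinite (PSD) for $\gamma$ below the spectral gap.
Its nonnegativity, however, may depend on the whole graph.

\subsection{Related Works}
Kalman \cite{kalman} characterized optimal gains by the return difference inequality; see also \cite{willems}.
Inverse optimality of consensus protocols was established for single integrators in \cite{cao} and for general linear nodes on digraphs in \cite{movric,zhang}.
The last two works are the closest to ours.
They provide globally PSD costs under conditions on the eigenstructure of $L$ and the coupling strength.
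The form of distributed LQ costs is discussed in \cite{jiao}, and exact optimality of localized or decentralized gains is studied in \cite{jovanovic,mccurdy}.
The role of expansion in scalable stability is examined in \cite{tegling}.
To our knowledge, no earlier work characterizes optimality for few-body costs.

Our answer uses a notion from coarse geometry.
Willett and Yu \cite{wy2,wy} introduced geometric property (T), a version of Kazhdan's property for graph families that is strictly stronger than expansion.
Ozawa \cite{ozawa} proved that a finitely generated group has property (T) exactly when $L^2-\gamma L$ is a sum of squares in its group algebra for some $\gamma>0$.
Sums of squares for graph families are studied in \cite{moss,toyota}.
Those squares have bounded diameter.
A few-body term may join arbitrarily distant nodes, as in the factor width of \cite{boman}.

Our quantitative bounds are in the spirit of the local-to-global results in \cite{cmm,odonnell}.
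The deformation argument for arbitrary controllers is inspired by the index theory of large-girth graphs \cite{wy2}, although it uses no $K$-theory.

\subsection{Contributions}
The results concern bounded-degree families and objectives in which each node pays for its own input.
The first three hold under Assumption~\ref{as}.
\begin{itemize}
\item We characterize the protocols that have few-body objectives with comparable input weights, up to arbitrarily small model errors (Theorem~\ref{th:main}).
On an unweighted undirected family, such a protocol exists exactly when the nodes are Lyapunov stable or the family has geometric property (T) (Corollary~\ref{cor}).
\item On unweighted undirected vertex-transitive families, the protocol itself has a local objective whenever the criterion holds with slack (Theorem~\ref{th:transitive}).
\item On random regular graphs, we determine the number of nodes that the cost terms must couple, up to a degree-dependent factor in the exponent (Theorem~\ref{th:order}).
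\item For unstable nodes without imaginary modes on tree-like graphs, redesigning the controller does not help.
If the range, the gains and the ratios of input weights stay bounded, terms of polynomial size are unavoidable (Theorem~\ref{th:all}).
\end{itemize}

Section~\ref{sec:pre} sets up the problem.
Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:order} proves the quantitative bounds.
Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph Basics and Notations}
Let $\mathbb G=(\mathcal G_\nu)_{\nu\ge1}$ be a family of weighted digraphs with $N=N_\nu\ge2$ nodes, where $N_\nu\to\infty$.
The nonzero weights $a_{ij}$ lie in a fixed compact subset of $(0,\infty)$.
The underlying undirected graphs are connected, have degrees at most $d$, and define all distances.
Let $L$ be the Laplacian, so that $L\bm1=0$, and put $\Pi=\bm1\bm1^\T/N$.
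We suppress $\nu$: a matrix stands for one matrix on each graph.

The family is \emph{reversible} if $WL$ is symmetric for some $W=\diag(w_i)$ with $w_i\ge1$ bounded uniformly in $\nu$.
It is \emph{$\alpha$-tree-like} if every ball of radius $\lfloor\alpha\ln N\rfloor$ induces a subgraph with at most one cycle.

For a matrix $M=[M_{ij}]$ whose blocks have a fixed size and are indexed by nodes, let $|M|$ be the largest row or column sum of the spectral norms $\|M_{ij}\|$.
This norm is submultiplicative and dominates $\|M\|$.
We call $M$ \emph{bounded} if $|M|_\infty=\sup_\nu|M|$ is finite.
It has \emph{range} $r$ if $M_{ij}=0$ whenever $\dist(i,j)>r$, and \emph{finite range} if one $r$ works for all $\nu$.

\begin{definition}
A Hermitian matrix has \emph{order} $k$ if it is a sum of PSD matrices, each supported on at most $k$ nodes.
It has \emph{diameter} $r$ if it is a sum of PSD matrices, each supported on a set of diameter at most $r$.
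It is \emph{few-body} if it has an order independent of $\nu$, and \emph{local} if it has a diameter independent of $\nu$.
\end{definition}

Local matrices are few-body.
For real matrices, the terms can be replaced by their real parts.
The map $M\mapsto T^*MT$ preserves the order if $T$ is block diagonal.
If $T$ has finite range, it preserves locality and multiplies the order by at most a constant.
Treating each pair of off-diagonal blocks separately shows that, for Hermitian $E$ of range $r\le\infty$,
\begin{equation}\label{eq:dd}
E+|E|I\ \text{ has order $2$ and diameter $r$.}
\end{equation}

The bounded finite-range matrices with complex scalar entries form a $*$-algebra $\mathcal A$.
A \emph{representation} $\pi$ is a unital $*$-homomorphism from $\mathcal A$ to the bounded operators on a Hilbert space.
Block matrices are viewed as matrices over $\mathcal A$, to which $\pi$ applies entrywise.

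\begin{definition}
The \emph{Kazhdan gap} of $\mathbb G$ is
\[
\kappa=\inf\{|\lambda|:\ 0\ne\lambda\in\operatorname{spec}\pi(L)\text{ for some }\pi\}.
\]
An unweighted undirected family has \emph{geometric property (T)} if $\kappa>0$ (see \cite{wy} and \cite[Prop.~2.10]{moss}).
\end{definition}

Each graph is itself a representation, so $\kappa$ is at most its spectral gap.
Cayley graphs of finite groups with a fixed number of generators have geometric property (T) exactly when all their limit groups have Kazhdan's property \cite[Thm.~1.1]{moss}.
The groups $\mathrm{SL}_3(\mathbb Z/q)$ with elementary generators are an example.

\subsection{System Modeling}
The nodes obey $\dot x_i=Ax_i+Bu_i$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$.
Write $\tilde A=I\otimes A$ and $\tilde B=I\otimes B$.
A controller $u=-\tilde Kx$ is \emph{cooperative} if $\tilde K(\bm1\otimes I)=0$ and it synchronizes the network, that is, $x_i-x_j\to0$ from every initial state.
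Its closed-loop matrix $A_c=\tilde A-\tilde B\tilde K$ satisfies
\begin{equation}\label{eq:cons}
A_c(\bm1\otimes I)=\bm1\otimes A .
\end{equation}
The \emph{protocol} is the controller $\tilde K=L\otimes K$.
Whenever it is discussed, we assume the following.

\begin{assumption}\label{as}
The pair $(A,B)$ is controllable, $KB$ is invertible, and $L\otimes K$ is cooperative on every graph.
\end{assumption}

In particular, $A-\lambda'BK$ is Hurwitz for every nonzero eigenvalue $\lambda'$ of $L$ \cite{fax}.
Call $\lambda\ge0$ \emph{admissible} if there are real matrices $R_0\succ0$ and $P_0=P_0^\T$ with
\begin{equation}\label{eq:lmi}
\begin{aligned}
&B^\T P_0=R_0K,\\
&Q_0:=\lambda K^\T R_0K-A^\T P_0-P_0A\succeq0 .
\end{aligned}
\end{equation}
Put $\Phi=(\ii\omega I-A)^{-1}B$ and $G=K\Phi$.
By the Kalman--Yakubovich--Popov lemma for controllable pairs \cite{willems}, such a $P_0$ exists for a given $R_0$ if and only if
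\begin{equation}\label{eq:freq}
R_0G+G^*R_0+\lambda G^*R_0G\succeq0
\end{equation}
for all real $\omega$ with $\ii\omega\notin\operatorname{spec}A$.
For $\lambda>0$, this is Kalman's inequality for one node with gain $\lambda K$.

Every number above an admissible one is admissible.
The infimum $\gamma_*\in[0,\infty]$ of the admissible numbers is the \emph{shortage of passivity}.
To explain the name, let $A_1=A-\lambda'BK$ with $\lambda'$ as above. Then
\begin{equation}\label{eq:pos}
A_1^*P_0+P_0A_1=-Q_0-(2\operatorname{Re}\lambda'-\lambda)K^\T R_0K,
\end{equation}
so $P_0\succeq0$ whenever $\lambda\le2\operatorname{Re}\lambda'$.
Thus $0$ is admissible exactly when a node is passive from $u_i$ to $R_0Kx_i$ for some $R_0\succ0$.

\subsection{Objective Modeling and Problem of Interest}
An \emph{objective} is a functional
\[
J=\int_0^\infty(x^\T Qx+u^\T Ru)\,dt
\]
with $Q\succeq0$, $Q(\bm1\otimes I)=0$ and $R=\diag(R_i)\succ0$.
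Cross terms are excluded as usual, since $\|u+\tilde Kx\|^2$ would explain any controller.
The order and locality of the objective are those of $Q$.
It is \emph{$b$-balanced} if $I\preceq R\preceq bI$.
A cooperative controller is \emph{optimal} if, from every initial state, it minimizes $J$ among the inputs that synchronize the network.
We recall the classical criterion.

\begin{lemma}\label{le:are}
A cooperative $\tilde K$ is optimal if and only if some $P=P^\T$ with $P(\bm1\otimes I)=0$ satisfies
\begin{equation}\label{eq:are}
\tilde B^\T P=R\tilde K,\quad Q=\tilde K^\T R\tilde K-\tilde A^\T P-P\tilde A .
\end{equation}
In that case, $F=I+\tilde K(I\otimes\Phi)$ satisfies
\begin{equation}\label{eq:rd}
F^*RF-R=(I\otimes\Phi)^*Q(I\otimes\Phi),
\end{equation}
and this matrix has order $k$ if $Q$ does.
\end{lemma}
\begin{proof}
Under \eqref{eq:are}, the integrand equals $\|R^{1/2}(u+\tilde Kx)\|^2-\frac d{dt}x^\T Px$.
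This gives optimality, and evaluation on complex sinusoids gives \eqref{eq:rd}.
Conversely, let $x^\T Px$ be the cost of the feedback.
It is finite, vanishes at consensus, and satisfies $A_c^\T P+PA_c+Q+\tilde K^\T R\tilde K=0$.
Compare it with the cost of applying a constant input for a short time and then the feedback.
This shows that $u=-\tilde Kx$ minimizes $u^\T Ru+2x^\T P\tilde Bu$, and \eqref{eq:are} follows.
\end{proof}

For a reversible family and an admissible $\lambda$, the choice $P=WL\otimes P_0$, $R=W\otimes R_0$ solves \eqref{eq:are} for the protocol with
\begin{equation}\label{eq:Q}
Q=(L^\T WL-\lambda WL)\otimes K^\T R_0K+WL\otimes Q_0 .
\end{equation}
This is the construction of \cite{movric}.
An observer knows the model only to finite precision, which suggests the following notion.

\begin{definition}
The protocol is \emph{explainable} if there is $b$ with the following property.
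For every $\epsilon>0$, there are a matrix $A'$ and a cooperative controller $\tilde K'$ for the nodes $(A',B)$ such that
\[
\|A'-A\|+|\tilde K'-L\otimes K|_\infty\le\epsilon
\]
and $\tilde K'$ is optimal for a $b$-balanced few-body objective.
\end{definition}

The order may depend on $\epsilon$, but not on the network size.
Our first goal is to decide which protocols are explainable.
Our second goal is to estimate the least order $k_*\in[2,\infty]$ of an objective for which the unperturbed protocol is optimal on a given graph.

\section{Existence of Few-Body Objectives}\label{sec:main}
This section first compares few-body and local costs.
It then proves the characterization and removes the perturbation on symmetric networks.

\subsection{From Few-Body Costs to Local Costs}
\begin{lemma}\label{le:pos}
For a bounded Hermitian $M$ of finite range, the following are equivalent.
\begin{itemize}
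\item[(a)] $\pi(M)\succeq0$ for every representation $\pi$.
\item[(b)] $M+\epsilon I$ is local for every $\epsilon>0$.
\item[(c)] $M+\epsilon I$ is few-body for every $\epsilon>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The equivalence of (a) and (b) is a standard Positivstellensatz (cf.\ \cite[Prop.~2.8]{moss}), whose proof we recall.
A bounded local matrix is a sum $\sum_iM_i$ of uniformly bounded PSD terms, where $M_i$ is supported in a ball of fixed radius about $i$.
Color the nodes with finitely many colors so that balls of equal color are disjoint.
Summing $M_i^{1/2}$ over each color writes the matrix as a finite sum of squares over $\mathcal A$.
Hence (b) implies (a).

The cone of bounded local matrices contains every $T^*T$ with $T$ over $\mathcal A$, and it has $I$ as an order unit by \eqref{eq:dd}.
If $M+\epsilon I$ is outside this cone, separation gives a functional $\varphi$ that is nonnegative on the cone, with $\varphi(I)=1$ and $\varphi(M)\le-\epsilon$.
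Its Gelfand--Naimark--Segal representation is bounded by \eqref{eq:dd}.
Every representation of a matrix algebra over $\mathcal A$ is equivalent to an entrywise one, so (a) fails.

Clearly (b) implies (c).
For the converse, let $M'=M+\epsilon I$ have range $r\ge1$, and write $M'=\sum vv^*$, where each $v$ is supported on at most $k$ nodes.
For $l=1,\dots,U$, let $\mathcal T_l$ erase the blocks at distance greater than $t_l=2^lr$.
Then $\mathcal T_lM'=M'$.

Call $l$ bad for $v$ if two nodes in its support are at a distance in $(t_l,2t_l]$.
At most $k^2$ indices are bad.
If $l$ is not bad, then $\dist\le t_l$ is an equivalence relation on the support, so $\mathcal T_l(vv^*)$ has diameter $t_l$.
If $l$ is bad, then $\mathcal T_l(vv^*)+k\diag(v_iv_i^*)$ has diameter $t_l$, using one rank-one term for each retained pair.
Averaging over $l$ and summing over $v$, we find that
\[
M'+(k^3/U)\diag(M'_{ii})
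\]
has diameter $t_U$.
Taking $U$ large shows that $M+2\epsilon I$ is local.
\end{proof}

Lemma~\ref{le:pos} shows that groups of distant nodes give almost no additional freedom.
Together with \eqref{eq:dd}, it also gives $\|\pi(M)\|\le|M|_\infty$ for every matrix $M$ over $\mathcal A$.

\subsection{Characterization of Explainable Protocols}
\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the protocol is explainable if and only if $\mathbb G$ is reversible and its Kazhdan gap $\kappa$ is admissible.

In that case, the objectives can be chosen local and the controllers $\tilde K'$ can be chosen of finite range.
If $A$ has no eigenvalue on the imaginary axis, one can take $A'=A$.
\end{theorem}
\begin{proof}
\emph{Reversibility is necessary.}
By \eqref{eq:are}, $R\tilde K'\tilde B$ is symmetric.
Fix a graph and let $\epsilon\to0$ along a subsequence on which $R$ converges.
The limit is $b$-balanced and satisfies
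\[
L_{ij}R_iKB=L_{ji}(R_jKB)^\T .
\]
Since $KB$ is invertible, $a_{ij}>0$ exactly when $a_{ji}>0$.
Hence every $L_{jj}$ is positive, and the case $i=j$ shows that $R_jKB$ is symmetric. Therefore
\begin{equation}\label{eq:db}
a_{ij}R_i=a_{ji}R_j ,
\end{equation}
and $w_i=\tr(R_i)/m\in[1,b]$ makes the family reversible.

For a reversible family, write
\[
S=W^{1/2}LW^{-1/2}=\nabla^\T\nabla,
\]
where $\nabla W^{1/2}$ is the weighted incidence matrix of the symmetric Laplacian $WL$.
Assign each edge to one endpoint and pad with zero rows.
Then $\nabla$ is a bounded finite-range matrix with $d\times1$ blocks.
The operator $\pi(L)$ is similar to $\pi(S)\succeq0$.
Its spectrum therefore consists of approximate eigenvalues and lies in $\{0\}\cup[\kappa,\Lambda]$, where $\Lambda=|L|_\infty$.

\emph{Admissibility is necessary.}
Fix $\pi$, a nonzero $\lambda\in\operatorname{spec}\pi(L)$, and unit vectors $\xi_l$ with $(\pi(L)-\lambda)\xi_l\to0$.
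For $\ii\omega\notin\operatorname{spec}A$, put $F=I+L\otimes G$.
For small $\epsilon$, the return difference of the perturbed model is within $O_\omega(\epsilon)$ of $F$ in $|\cdot|_\infty$.
By \eqref{eq:rd} and \eqref{eq:dd}, the matrix $F^*RF-R+C_\omega\epsilon I$ is few-body for a constant $C_\omega$.
It is also bounded and of finite range.
Lemma~\ref{le:pos} gives
\[
\pi(F)^*\pi(R)\pi(F)\succeq\pi(R)-C_\omega\epsilon I .
\]
Evaluate this inequality on $\xi_l\otimes z$ with $z\in\mathbb C^m$.
The compression of $\pi(R)$ to $\xi_l\otimes\mathbb C^m$ lies between $I$ and $bI$ and does not depend on $\omega$.
It is real, because the entries of $R$ over $\mathcal A$ are self-adjoint.
Letting $l\to\infty$ and then $\epsilon\to0$ along subsequences, we obtain $I\preceq R_\lambda\preceq bI$ with
\[
(I+\lambda G)^*R_\lambda(I+\lambda G)\succeq R_\lambda
\]
for all these $\omega$.
Dividing by $\lambda$ gives \eqref{eq:freq}.
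Finally, choose $\pi$ and $\lambda$ with $\lambda\to\kappa$ and use compactness once more.
Thus $\kappa$ is admissible, including when $\kappa=0$.

\emph{Sufficiency.}
If $\kappa=0$, then \eqref{eq:Q} with $\lambda=0$ is already local.
Let $\kappa>0$, and take $R_0,P_0$ from \eqref{eq:lmi} at $\lambda=\kappa$, scaled so that $R_0\succeq I$.
Fix a nonzero eigenvalue $\lambda'\ge\kappa$ of one Laplacian in the family.
By \eqref{eq:pos}, $P_0\succeq0$.

Let $\eta>0$ be small.
Put $A'=A$ if $A$ has no imaginary eigenvalue, and $A'=A-\eta I$ otherwise.
Then $A'$ has no imaginary eigenvalue and still satisfies \eqref{eq:lmi}.
Treating its stable and antistable parts separately, we find $H=H^\T$ with $A'^\T H+HA'\preceq-I$.
With $D=BR_0^{-1}B^\T$, define the matrix polynomials
\begin{align*}
Y(\lambda)&=(1+\eta)\big(1-(1-\lambda/\Lambda)^q\big)P_0+\delta H,\\
Z(\lambda)&=\lambda YDY-A'^\T Y-YA' .
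\end{align*}
We claim that, for small $\delta>0$ and then large $q$,
\begin{equation}\label{eq:Z}
Z(\lambda)\succeq(\delta/4)I\quad\text{on }\{0\}\cup[\kappa,\Lambda].
\end{equation}
At zero this follows from $Y(0)=\delta H$.
On $[\kappa,\Lambda]$, the polynomial $Y$ tends uniformly to $Y_\infty=(1+\eta)P_0+\delta H$ as $q\to\infty$.
Young's inequality gives
\[
Y_\infty DY_\infty\succeq(1+\eta)P_0DP_0-(\delta^2/\eta)HDH .
\]
Since $P_0DP_0=K^\T R_0K$, the limit of $Z$ is at least $\delta I-(\kappa\delta^2/\eta)HDH$.
This proves \eqref{eq:Z}.

For $Y=\sum_l\lambda^lY_l$, write $Y(M)=\sum_lM^l\otimes Y_l$, and similarly for $Z$. Set
\[
P=(WL\otimes I)Y(L),\quad R=W\otimes R_0,\quad \tilde K'=R^{-1}\tilde B^\T P .
\]
Then \eqref{eq:are} holds for $A'$ with
\[
Q=(\nabla W^{1/2}\otimes I)^\T Z(\nabla\nabla^\T)(\nabla W^{1/2}\otimes I).
\]
The operators $\pi(\nabla\nabla^\T)$ and $\pi(S)$ have the same nonzero spectrum.
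By \eqref{eq:Z} and Lemma~\ref{le:pos}, $Z(\nabla\nabla^\T)$ is local, and hence so is $Q$.
Both $P$ and $Q$ vanish at consensus, and $R$ does not depend on $\eta,\delta,q$.

Next, $\tilde K'$ is cooperative.
For $\lambda\in[\kappa,\Lambda]$, the matrix $A_\lambda=A'-\lambda DY(\lambda)$ satisfies
\[
A_\lambda^\T Y+YA_\lambda=-Z-\lambda YDY\prec0,
\]
so it has no imaginary eigenvalue.
At $\lambda'$ it is a small perturbation of the Hurwitz matrix $A-\lambda'BK$.
It is therefore Hurwitz on the whole interval.
Diagonalizing $L$ shows that the network synchronizes.

Finally,
\[
\tilde K'=(1+\eta)\big(L-L(I-L/\Lambda)^q\big)\otimes K+\delta L\otimes R_0^{-1}B^\T H .
\]
The matrix $T=I-2L/\Lambda$ is row stochastic and $WT^l$ is symmetric, so $|T^l|_\infty\le\sup w_i$ for all $l$. Hence
\[
L(I-L/\Lambda)^q=\frac{\Lambda}{2^{q+1}}\sum_l\left[\binom ql-\binom q{l-1}\right]T^l
\]
is $O(q^{-1/2})$ in $|\cdot|_\infty$.
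Choosing $\eta$, $\delta$ and $q$ in this order makes the perturbation as small as required.
\end{proof}

Theorem~\ref{th:main} is a counterpart of the decomposition principle for stability \cite{fax}.
Stability is tested on one node at the eigenvalues of $L$.
Explainability is tested on one node at the spectral values of $L$ in all representations.

\begin{corollary}\label{cor}
Let $\mathbb G$ be unweighted and undirected, let $(A,B)$ be controllable, and let $B$ have full column rank.
Some gain $K$ satisfying Assumption~\ref{as} gives an explainable protocol if and only if $\sup_{t\ge0}\|e^{At}\|<\infty$ or $\mathbb G$ has geometric property (T).
\end{corollary}
\begin{proof}
Suppose that a protocol is explainable and $\kappa=0$.
Then $P_0\succeq0$ and $A^\T P_0+P_0A\preceq0$.
The space $\ker P_0$ is $A$-invariant and lies in $\ker K$.
On it, $A$ agrees with the Hurwitz matrix $A-\lambda'BK$.
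On the quotient, $e^{At}$ is a contraction for the norm given by $P_0$.
Hence $e^{At}$ is bounded.

Conversely, if $e^{At}$ is bounded, choose $P_0\succ0$ with $A^\T P_0+P_0A\preceq0$ and set $K=B^\T P_0$.
Then $0$ is admissible.
For $\lambda'>0$, an eigenvector $v$ of $A-\lambda'BK$ in the closed right half-plane would, by \eqref{eq:pos}, make $P_0v$ an eigenvector of $A^\T$ in $\ker B^\T$.
This contradicts controllability, so the protocol is cooperative.

If $\kappa>0$, let $P_1\succ0$ solve $A^\T P_1+P_1A-P_1BB^\T P_1+I=0$.
Then \eqref{eq:lmi} holds at $\lambda=\kappa$ with $P_0=P_1/\kappa$, $K=B^\T P_0$, $R_0=I$ and $Q_0\succ0$.
By \eqref{eq:pos}, the protocol is cooperative.
In both cases $KB\succ0$, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Exact Optimality on Symmetric Networks}
For the unperturbed protocol, the problem reduces to a scalar one.

\begin{lemma}\label{le:red}
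Let the graph be unweighted and undirected, let Assumption~\ref{as} hold, and let $k\ge2$ and $r\ge1$.
\begin{itemize}
\item[(a)] If $\gamma$ is admissible and $L^2-\gamma L$ has order $k$ (diameter $r$), then the protocol is optimal for an objective of order $k$ (diameter $r$).
\item[(b)] If $k_*\le k$, then $L^2-\gamma L$ has order $k$ for all $0\le\gamma<\gamma_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:Q} with $W=I$.
For (b), the derivation of \eqref{eq:db} gives $R=I\otimes R_0$.
Since $\gamma$ is not admissible, there are $\omega$ and $z$ with $\beta_1+\gamma\beta_2<0$, where
\[
\beta_1=z^*(R_0G+G^*R_0)z,\quad \beta_2=z^*G^*R_0Gz .
\]
In particular $Gz\ne0$, so $\beta_2>0$.
Compressing \eqref{eq:rd} by $I\otimes z$ shows that $L^2+(\beta_1/\beta_2)L$ has order $k$.
Adding a positive multiple of $L$, which has order $2$, gives $L^2-\gamma L$.
\end{proof}

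\begin{theorem}\label{th:transitive}
Let the graphs be unweighted, undirected and vertex-transitive, and let Assumption~\ref{as} hold.
If $\gamma_*<\kappa$, then the protocol itself is optimal for a local objective.
If $\gamma_*>\kappa$, then $k_*$ is unbounded over the family.
\end{theorem}
\begin{proof}
If $k_*$ is bounded, Lemmas~\ref{le:red} and \ref{le:pos} give $\pi(L^2-\gamma L)\succeq0$ for all $\pi$ and $0\le\gamma<\gamma_*$.
Hence $\gamma_*\le\kappa$.

For the first claim, we adapt Ozawa's use of Schoenberg's theorem \cite{ozawa}.
Fix $\gamma\in(\gamma_*,\kappa)$ and put $M=L^2-\kappa L$.
Choose $t>0$ with $(8|M|_\infty+1)t<\kappa-\gamma$.
By Lemma~\ref{le:pos}, $M+t^2I$ has some diameter $r\ge2$ on all graphs.
By Lemma~\ref{le:red}, it suffices to prove the same for $L^2-\gamma L$.

Suppose that this fails on one graph.
The matrices $vv^\T$, with $v\perp\bm1$ supported on a set of diameter at most $r$, generate a closed cone.
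Separation gives a real symmetric $X$ with $v^\T Xv\ge0$ for these $v$ and $\tr((L^2-\gamma L)X)<0$.
Average $X$ over the automorphism group.
Since $L^2$ is in the cone, $\tr(LX)>0$, and we normalize $\tr(LX)=N/2$.

Put $\Delta_{ij}=X_{ii}+X_{jj}-2X_{ij}$.
On every set of diameter at most $r$, this kernel is conditionally negative definite.
By Schoenberg's theorem, $\sqrt\Delta$ satisfies the triangle inequality there, and $\Xi=[e^{-t\Delta_{ij}}]$ is PSD there.
Transitivity gives $\sum_{j\sim i}\Delta_{ij}=1$, so $\Delta_{ij}\le4$ within distance two.
Using $M\bm1=0$ and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$, we obtain
\begin{align*}
0&\le\tr((M+t^2I)\Xi)\\
&\le2t\tr(MX)+(8|M|_\infty+1)t^2N\\
&<-t(\kappa-\gamma)N+(8|M|_\infty+1)t^2N<0,
\end{align*}
a contradiction.
\end{proof}

\section{Order of Objectives on Tree-Like Networks}\label{sec:order}
Fix $d\ge3$.
With probability tending to one, a uniformly random $d$-regular graph is $\alpha$-tree-like with $\alpha=1/(5\ln(d-1))$ \cite[Lemma~2.1]{ls}, and its Laplacian gap is at least $d-2\sqrt{d-1}-o(1)$ \cite{friedman}.
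The deterministic results of this section therefore apply to random regular graphs with high probability.

\subsection{A Kernel That Is Almost Positive on Small Sets}
A \emph{connection} $\rho$ on a graph assigns a unitary operator on a fixed Hilbert space to each oriented edge, and its inverse to the reversed edge.
For a walk $p$, let $\rho(p)$ be the ordered product along $p$.
A walk is \emph{reduced} if it never immediately reverses a step.

Suppose that every ball of radius $\ell$ contains at most one cycle.
Then two nodes are joined by at most two reduced walks of each length up to $\ell$.
Indeed, such a walk is determined by its length and its direction around the cycle.

\begin{lemma}\label{le:kernel}
Fix $\theta\in(0,1)$ and $\epsilon>0$, and let $\ell$ be sufficiently large in terms of them.
Let $\bar{\mathcal G}$ be a finite simple graph whose balls of radius $\ell$ contain at most one cycle.
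For a connection $\rho$, put
\[
X_{yz}=\sum_{p:\,y\to z\ \mathrm{reduced},\ |p|\le\ell}\theta^{|p|}\rho(p).
\]
Let $i\mapsto\bar i$ map the network nodes to nodes of $\bar{\mathcal G}$.
If $M$ has order $k\le\theta^{-\ell/4}$, then
\[
M\circ X:=[M_{ij}\otimes X_{\bar i\bar j}]\succeq-\epsilon|M|I .
\]
\end{lemma}
\begin{proof}
Fix a set $\mathcal S$ of at most $k$ network nodes.
Let $\mathcal G'$ be the union of all reduced walks of length at most $\ell$ between their images.
It has $s\le2(\ell+1)^2k^2$ nodes.

Consider the reduced walks in $\mathcal G'$ with given endpoints and a given length in $(q\ell,(q+1)\ell]$.
Recording their positions at times $\ell,\dots,q\ell$ shows that there are at most $s^q2^{q+1}$ of them.
For large $\ell$, the walks longer than $\ell$ between two given nodes thus have total weight at most
\begin{equation}\label{eq:tail}
\sum_{q\ge1}2\ell(2s\theta^\ell)^q\le8\ell s\theta^\ell .
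\end{equation}

Let $C_t$ be the operator matrix that sums $\rho(p)$ over the reduced walks of length $t$ in $\mathcal G'$.
By \eqref{eq:tail}, $V(z)=\sum_tz^tC_t$ converges uniformly for $z\in[0,\theta]$, and it is self-adjoint.
Let $D'$ be the degree matrix of $\mathcal G'$.
Appending one step to a reduced walk gives $C_1^2=C_2+D'$ and $C_tC_1=C_{t+1}+C_{t-1}(D'-I)$ for $t\ge2$.
These relations yield the Ihara--Bass identity \cite{bass}
\[
V(z)\big(I-zC_1+z^2(D'-I)\big)=(1-z^2)I .
\]
Hence $V(z)$ is invertible on $[0,\theta]$.
Since $V(0)=I$, continuity gives $V(\theta)\succeq0$.

By \eqref{eq:tail}, the matrices $[X_{\bar i\bar j}]$ and $[V(\theta)_{\bar i\bar j}]$, indexed by $\mathcal S$, differ in norm by at most
\[
8\ell sk\theta^\ell\le16(\ell+1)^3\theta^{\ell/4}\le\epsilon .
\]
Therefore $(vv^*)\circ X\succeq-\epsilon\diag(v_iv_i^*)\otimes I$ for every $v$ supported on $\mathcal S$.
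Summing over a decomposition of $M$ proves the lemma.
\end{proof}

\subsection{The Order Required by the Protocol}
\begin{theorem}\label{th:order}
Let $\mathbb G$ be unweighted and undirected, let Assumption~\ref{as} hold, and let $0<\gamma_*<\infty$.
\begin{itemize}
\item[(a)] If all nonzero eigenvalues of $L$ are at least a constant $\mu>\gamma_*$, then $k_*\le N^{\gamma_*/\mu+o(1)}$.
\item[(b)] If $\mathbb G$ is $d$-regular with $d\ge3$ and is $\alpha$-tree-like, then $k_*\ge N^{\alpha\gamma_*/(25d)}$ for all large $N$.
\end{itemize}
In particular, there are $c_d,C_d>0$ such that, for $\gamma_*<d-2\sqrt{d-1}$, a random $d$-regular graph satisfies
\[
N^{c_d\gamma_*}\le k_*\le N^{C_d\gamma_*}
\]
with probability tending to one.
\end{theorem}
\begin{proof}
(a) Take $\gamma_*<\gamma<\gamma'<\mu$ and put $\delta=\gamma'-\gamma$.
Let $h(0)=0$, and let $h(\lambda)=\sqrt{\lambda-\gamma'}/\lambda$ for $\lambda\ge\mu$.
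With $\nabla$ the incidence matrix and $E=\nabla h(L)\nabla^\T$, we have
\begin{equation}\label{eq:edge}
L^2-\gamma L=\nabla^\T(E^2+\delta I)\nabla .
\end{equation}
Moreover, $L^\dagger=\int_0^\infty(e^{-tL}-\Pi)\,dt$ and
\[
h(L)=(I-\gamma'L^\dagger)\int_0^\infty(e^{-tL}-\Pi)\frac{e^{\gamma't}\,dt}{\Gamma(1/2)\sqrt t}.
\]
Use $|e^{-tL}-\Pi|\le\min\{2,\sqrt Ne^{-\mu t}\}$ and split both integrals at $t=\ln N/(2\mu)$.
This bounds the absolute row and column sums of $E$ by some $\beta=O(N^{\gamma'/(2\mu)}\ln N)$.

Next we sparsify by Maurey's sampling method.
For a nonzero column $v$ of $E$, choose an edge $e$ with probability $|v_e|/\|v\|_1$, and form the vector with the single entry $\|v\|_1\operatorname{sign}(v_e)$ at $e$.
The average $\hat v$ of $s\ge2$ independent samples satisfies
\[
\frac s{s-1}\mathbb E\,\hat v\hat v^\T=vv^\T+\frac{\|v\|_1}{s-1}\diag(|v_e|).
\]
Summed over the columns, the diagonal terms are at most $\beta^2I/(s-1)$.
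For $s=1+\lceil\beta^2/\delta\rceil$, it follows that $E^2+\delta I$ is a sum of PSD terms on at most $s$ edges each.
By \eqref{eq:edge} and Lemma~\ref{le:red}, $k_*\le2s=O(N^{\gamma'/\mu}\ln^2N)$.
Let $\gamma'$ decrease to $\gamma_*$.

(b) Put $\gamma=0.9\gamma_*$.
If $\gamma>2d$, Lemma~\ref{le:red} gives $k_*=\infty$.
Otherwise, set $\theta=1-\gamma/(4d)$ and $\ell=\lfloor\alpha\ln N\rfloor$.
Suppose that $k_*\le\theta^{-\ell/5}$ along a subsequence.

Let $X$ be the kernel of Lemma~\ref{le:kernel} for the trivial scalar connection on the network itself.
For a polynomial $f$, we claim that
\[
\frac1N\tr(f(L)X)\to\psi(f):=\sum_yf(L_{\rm tree})_{oy}\,\theta^{\dist(o,y)},
\]
where $o$ is a node of the infinite $d$-regular tree.
Indeed, for fixed $g$, the cycles of length at most $2g+1$ are at mutual distances tending to infinity.
Thus all but $o(N)$ nodes $i$ have an acyclic ball of radius $g$.
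In such a ball, $X_{ij}=\theta^{\dist(i,j)}+O(\theta^g)$.
All entries of $X$ are at most $2/(1-\theta)$, and letting $g\to\infty$ proves the claim.

Let $p$ be a real polynomial, and let $f$ be one of $1$, $\lambda$, $2d-\lambda$ and $\lambda(\lambda-\gamma)$.
By Lemma~\ref{le:red}, $p(L)f(L)p(L)$ has order $O(k_*)$, which is eventually below $\theta^{-\ell/4}$.
Evaluating Lemma~\ref{le:kernel} on $\bm1$ gives $\psi(p^2f)\ge0$.
By the solution of the Hausdorff moment problem, $\psi$ is integration against a probability measure on $[0,2d]$.
The last choice of $f$ shows that this measure has no mass in $(0,\gamma)$.

For the lazy random walk $\zeta_t$ on the tree started at $o$,
\[
m_t:=\psi\big((1-\lambda/(2d))^t\big)=\mathbb E\,\theta^{\dist(o,\zeta_t)} .
\]
By transience, $m_t\to0$, so there is no mass at zero either.
Hence $m_t\le(1-\gamma/(2d))^t$, which contradicts $m_t\ge\theta^t$.
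We conclude that $k_*>\theta^{-\ell/5}\ge e^{\gamma\ell/(20d)}$ for large $N$, which implies (b).
\end{proof}

Multiplying $K$ by a constant divides $\gamma_*$ by that constant.
On random regular graphs, a higher gain therefore lowers the exponent, but no fixed gain makes the order bounded when $\gamma_*>0$.

\subsection{Arbitrary Controllers of Bounded Range}
We now allow multi-hop feedback and unrelated gain matrices at different nodes.
Assumption~\ref{as} is not used.

\begin{theorem}\label{th:all}
Let $\mathbb G$ be $\alpha$-tree-like.
Suppose that $A$ has an eigenvalue with positive real part and none on the imaginary axis.
For all $r,b\ge1$ there is $c>0$ such that the following holds for all large $N$.
No cooperative controller of range $r$ with $|\tilde K|\le b$ is optimal for a $b$-balanced objective of order at most $N^c$.
\end{theorem}
\begin{proof}
Suppose that such a controller exists.
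We twist the closed loop by connections and show that its spectrum cannot cross the imaginary axis.
We then join a stable twist to an unstable one.

The matrix $M(\omega)=F^*RF-R$ in \eqref{eq:rd} has range $2r$ and order at most $N^c$.
There is a constant $C=C(A,B,b)$ that bounds $|M(\omega)|$ for all $\omega$ and also bounds $4|A_c|^2$.
Constants $\theta\in(0,1)$ and $g\ge4r$, independent of $N$, will be chosen below.

\emph{Removing short cycles.}
Contract every cycle of length at most $g$ to a node.
Call the resulting graph $\bar{\mathcal G}$ and the quotient map $i\mapsto\bar i$.
Put $\ell=\lfloor(\alpha/4)\ln N\rfloor$.
For large $N$, the contracted cycles are more than $2\ell$ apart.
A ball of radius $\ell$ in $\bar{\mathcal G}$ thus contains at most one contracted node, and its preimage lies in a ball of radius $\ell+g$.
It therefore contains at most one cycle, and none if it contains a contracted node.
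In particular, $\bar{\mathcal G}$ is simple and has girth greater than $g$.

For a connection $\rho$ on $\bar{\mathcal G}$ and a matrix $M$ of range $2r$, put
\[
M_\rho=[M_{ij}\otimes\rho(p_{ij})],
\]
where $p_{ij}$ is the unique geodesic from $\bar i$ to $\bar j$.
Then $\|M_\rho\|\le|M|$.
Since the girth exceeds $4r$, this map respects adjoints and products of two matrices of range $r$.
We omit the subscript on block diagonal matrices.

\emph{A bound on the imaginary axis.}
If $\dist(i,j)\le2r$, every reduced walk from $\bar i$ to $\bar j$ other than $p_{ij}$ is longer than $g-2r$.
Hence the kernel of Lemma~\ref{le:kernel} satisfies
\[
\|M(\omega)_\rho-M(\omega)\circ X\|\le C\Big(2r(1-\theta)+\frac{2\theta^{g-2r}}{1-\theta}\Big).
\]
Choose $\theta$ close to one, so that the right side is at most $1/4$ for all sufficiently large $g$.
Put $c=\alpha\ln(1/\theta)/20$, so that $N^c\le\theta^{-\ell/4}$ for large $N$.
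Lemma~\ref{le:kernel} gives $F_\rho^*RF_\rho-R\succeq-I/2$, and therefore
\[
\|F_\rho v\|^2\ge\|v\|^2/(2b).
\]
Let $y=(\ii\omega-(A_c)_\rho)x$ and $v=\tilde K_\rho x$. Then
\[
x=(\ii\omega-\tilde A)^{-1}(y-\tilde Bv),\quad F_\rho v=\tilde K_\rho(\ii\omega-\tilde A)^{-1}y .
\]
Consequently there is $c_1=c_1(A,B,b)>0$ such that
\begin{equation}\label{eq:axis}
\|(\ii\omega-(A_c)_\rho)x\|\ge c_1\|x\|
\end{equation}
for all $\omega$, $\rho$ and $x$.
Note that $c_1$ does not depend on $g$.

\emph{A stable twist.}
The consensus space is invariant under $A_c$, and the compression of $A_c$ to its orthogonal complement is Hurwitz.
By \eqref{eq:axis} for the trivial connection, the resolvent of this compression is bounded by $1/c_1$ on the imaginary axis.
By the maximum principle, the same holds for $\operatorname{Re}s\ge0$. Thus
\[
\|(s-A_c)x\|\ge c_1\|((I-\Pi)\otimes I)x\| .
\]
It follows that every principal submatrix of $\Theta_s=(s-A_c)^*(s-A_c)$ on at most $N/2$ nodes is at least $c_1^2I/2$.
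For $|s|\le|A_c|$, we also have $|\Theta_s|\le C$.

Let $\mathbb F$ be the free group with one generator for each edge of $\bar{\mathcal G}$.
Let $\rho_1$ assign to each edge the corresponding translation of $\ell^2(\mathbb F)$.
Then $(\Theta_s)_{\rho_1}$ is the lift of $\Theta_s$ to a covering graph of $\bar{\mathcal G}$.
This cover is a forest, because reduced walks spell reduced words.

Fix an integer $q>4rC/c_1^2$, and take $g\ge2q+2r$.
Root each tree of the forest.
Choose $\sigma$ uniformly modulo $q$, and cut the edges between depths $l$ and $l+1$ whenever $l\equiv\sigma$.
The resulting pieces have diameter less than $2q$.
By the girth bound, each piece projects injectively to $\bar{\mathcal G}$, and any geodesic of length at most $2r$ between nodes of its image lifts into the piece.
The restriction of the lift to a piece is therefore a principal submatrix of $\Theta_s$.
Its size is bounded independently of $N$, so it is at least $c_1^2I/2$.

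A path of length at most $2r$ is cut with probability at most $2r/q$.
Averaging the block diagonal restrictions over $\sigma$ gives
\[
(\Theta_s)_{\rho_1}\succeq(c_1^2/2-2rC/q)I ,
\]
and the constant on the right is positive.
Hence $(A_c)_{\rho_1}$ has no approximate eigenvalue with $\operatorname{Re}s\ge0$.
A rightmost spectral point is an approximate eigenvalue.
So this operator is Hurwitz, meaning that its spectrum lies in the open left half-plane.

\emph{Deformation.}
Orient the edges and write $\rho_1(e)=\exp(\ii H_e)$ with $H_e$ bounded and self-adjoint.
Put $\rho_t(e)=\exp(\ii tH_e)$ and $\mathsf A_t=(A_c)_{\rho_t}$.
This path is uniformly continuous in norm on $[0,1]$.
If $\mathsf A_t$ is Hurwitz, then \eqref{eq:axis} and the maximum principle bound its resolvent by $1/c_1$ on the closed right half-plane.
Every operator at distance less than $c_1$ from $\mathsf A_t$ is then Hurwitz too.
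Moving from $t=1$ to $t=0$ in finitely many steps, we conclude that $\mathsf A_0=A_c\otimes I$ is Hurwitz.
By \eqref{eq:cons}, however, its spectrum contains the unstable eigenvalue of $A$.
This contradiction proves the theorem.
\end{proof}

Theorem~\ref{th:all} also restricts forward design.
For these nodes on random regular graphs, no balanced few-body objective has an optimal synchronizing controller whose range and gain stay bounded.
In contrast, if $(A,B)$ is as in Corollary~\ref{cor}, then Theorem~\ref{th:main} supplies such a controller, with a local objective, on every family with geometric property (T).

\section{Examples}\label{sec:ex}
\textit{Example setting.}
We compare three families of $14$-regular graphs analytically.
The nodes are double integrators, with
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&2\end{bmatrix}.
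\]
The protocol is cooperative on every connected undirected graph.
Inequality \eqref{eq:freq} reads $\lambda(1+4\omega^2)\ge2\omega^2$, so $\gamma_*=1/2$.

\textit{Tori.}
On the grids $(\mathbb Z/q)^7$, the spectral gap tends to zero.
By Lemma~\ref{le:red}, the protocol has no objective of any order for large $q$.

\textit{Random graphs.}
On a random $14$-regular graph, the gap exceeds $6.78$ with high probability.
Then \eqref{eq:Q} gives a PSD cost of range two.
Nevertheless, Theorem~\ref{th:order} gives $N^c\le k_*\le N^{0.074}$ with high probability, for some $c>0$.

\textit{Triangle complexes.}
There are arbitrarily large $14$-regular graphs in which each neighborhood $\mathcal N_i$ induces the Heawood graph.
They arise as quotients of the $\tilde A_2$ building with residue field of order two \cite{lsv}.
The Heawood graph is cubic and has Laplacian gap $3-\sqrt2$.
Following \.Zuk's computation \cite{zuk,ozawa}, put
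\[
f_i(x)=\sum_{\{j,l\}\subset\mathcal N_i,\ j\sim l}\!\!(x_j-x_l)^2-(3-\sqrt2)\sum_{j\in\mathcal N_i}(x_j-\bar x_i)^2
\]
for $x\in\mathbb R^N$, where $\bar x_i$ is the mean over $\mathcal N_i$.
Each $f_i$ is nonnegative.
Every edge lies in three triangles, so
\[
\sum_if_i(x)=\frac{3-\sqrt2}{14}\,x^\T\big(L^2-(10-6\sqrt2)L\big)x .
\]
Since $10-6\sqrt2>1/2$, Lemma~\ref{le:red} gives $k_*\le14$ at every size.

\section{Conclusion}\label{sec:con}
We characterized the nondegenerate consensus protocols on bounded-degree networks that, up to arbitrarily small model errors, optimize a balanced sum of few-body costs.
The weights must be reversible, and the Kazhdan gap must cover the shortage of passivity of the nodes.
Random regular graphs have large spectral gaps, yet any positive shortage forces cost terms of polynomial size on them.
For unstable nodes without imaginary modes, the obstruction extends to all cooperative controllers of bounded range and gain under balanced objectives.

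Three questions remain open: i) the exact exponent in Theorem~\ref{th:order}, ii) the effect of input penalties that couple different nodes, and iii) the case of arbitrary controllers for nodes that have both unstable and imaginary modes.

\end{document}
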